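\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\divop}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\An}{An}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Xin}{X^{\mathrm{in}}}
\newcommand{\Xout}{X^{\mathrm{out}}}

\title[The cost of multiscale integrators with many attractors]{The cost of multiscale integrators for irreversible Langevin samplers on a random landscape with many attractors}
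\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the acceleration produced by a strong irreversible drift survives when the cost of integrating the stiff dynamics is counted. We answer this, at fixed temperature, for a potential with of order $N^2$ wells: the piecewise linear interpolation of independent symmetric heights, for instance uniform ones, on a triangulated $N\times N$ torus. The integrator moves exactly along level lines and makes Metropolis-adjusted Langevin steps at exponential times. With high probability, for all stiffness parameters $\veps$ and macro steps $\delta$ in $[0,1]$, its largest integrated autocorrelation time is
\[
\bigl(1+N\delta+N^2\veps^{4/7}\delta^{3/7}+N^2\veps^{10/13}\bigr)N^{o(1)}.
\]
In particular, the limiting diffusion on the graph relaxes in time $N^{o(1)}$. We also determine the cost of a step. The best tuned integrator needs $N^{7/4+o(1)}$ operations per effective sample. The reversible sampler with steps $\delta\le1$ needs at least order $N^2$, and reaching the relaxation time of the graph by resolving the stiff drift needs $N^{13/5+o(1)}$. The bound $N^{7/4+o(1)}$ extends to tensor product landscapes in every even dimension.
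\end{abstract}

\maketitle

\section{Introduction}

This paper is about the computational cost of irreversible Langevin samplers for potentials with many wells. Suppose that one adds to the overdamped Langevin equation a divergence-free drift of size $1/\veps$, tangent to the level sets of the potential. The Gibbs measure stays invariant, and neither the spectral gap nor the asymptotic variance can get worse \cite{HHS,RS,DLP}. In the plane, the variance decreases as $\veps\to0$ to that of a diffusion on the graph of level lines \cite{FW,RS}. The equation becomes stiff in this limit. Lu and Spiliopoulos \cite{LS} proposed to treat it by a split-step integrator of the kind developed in \cite{ELV,TOM}. They studied convergence to the diffusion on the graph for a fixed potential, and asked for nonasymptotic bounds. The practical question behind that request is whether anything is gained at a fixed budget. In their experiments the integrator stays stable as $\veps\to0$, but its variance is close to that of the Euler--Maruyama scheme with the same step and a moderate $\veps$.

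Several related questions are understood. The limit of the spectral gap under a growing drift is identified in \cite{FHPS}, and the best linear drift for a Gaussian target in \cite{LNP}. Specially built mixing drifts give arbitrarily short mixing times in continuous time \cite{CFIN}. On the discrete side, the bias and variance of splitting schemes are analyzed in \cite{DPZ}, the perturbation is optimized for the unadjusted algorithm in \cite{ZMSZ}, and an exponential Euler method is shown to preserve the graph limit in \cite{CLS}. These works do not say how the cost of approaching the graph limit depends on the number of wells.

Our main result determines this cost, up to a factor $N^{o(1)}$, for a piecewise linear random landscape on a torus of side $N$, at fixed temperature. We use a version of the integrator of \cite{LS} that preserves the Gibbs measure exactly. With high probability, and for all $\veps$ and macro steps $\delta$ in $[0,1]$ at once, the integrated autocorrelation time of the worst observable is
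\begin{equation}\label{eq:Theta}
\Theta(\veps,\delta)=1+N\delta+N^2\veps^{4/7}\delta^{3/7}+N^2\veps^{10/13},
\end{equation}
and a macro step costs $\min\{1+(\delta/\veps)^{3/7},N^{3/4}\}$ operations. So the graph limit is almost insensitive to the size of the system. A method that resolves the fast motion cannot profit from this, because its work per effective sample is never below the $N^2$ of the reversible sampler. A multiscale integrator does profit. When a macro step contains many turns of the fast flow, and the turns are not repeated, the work falls to $N^{7/4}$. No choice of the parameters does better.

The exponents come from percolation. A level line of diameter $r$ has length about $r^{7/4}$ and lies at a level within $r^{-3/4}$ of zero, so such lines fill a fraction $1/r$ of the torus. For $\delta=1$, one macro step in $N$ lands on a line that spans the system, and following that line costs $N^{7/4}$. This picture of level lines is due to Isichenko, Kalda and their coauthors \cite{IK,Isi}. They predicted from it the effective diffusivity $\veps^{-10/13}$ of a steady random flow, and Fannjiang and Papanicolaou \cite{FP} supported the prediction by variational arguments under percolation hypotheses. The last term of \eqref{eq:Theta} is the finite volume form of that prediction, and our test functions for lower bounds are in the spirit of \cite{FP}.

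An effective diffusivity, however, describes only smooth observables on a domain much larger than the level lines in use. The graph limit and the cheapest integrators lie in the opposite regime, and a sampler must handle all observables. The main step of our proof is therefore an approximate solution of the cell problem of the fast flow, for every right hand side and through all length scales (Lemma~\ref{L:cell}). It plays the role that the multiscale Poincar\'e inequality plays in quantitative homogenization \cite{AKM}.

Let us be clear about the scope. We use the triangular lattice because its percolation exponents are known. We do not treat smooth random fields, low temperatures, or the unadjusted Euler substeps of \cite{LS}, and these would be natural next problems. The comparison of costs is among Langevin-type dynamics, which travel through the landscape locally. On a bounded landscape, Metropolis proposals of macroscopic size are insensitive to the roughness; see \cite{PS}.

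Section~\ref{sec:scheme} introduces the landscape and the integrator. Section~\ref{sec:averaging} describes the averaged dynamics and recalls what we need from percolation. The results are stated and proved in Section~\ref{sec:analysis}.

\section{Multiscale integrator on a landscape with many attractors}\label{sec:scheme}

Triangulate the plane by joining each $v\in\ZZ^2$ to $v\pm e_1$, $v\pm e_2$ and $v\pm(e_1-e_2)$. The state space is $E=(\RR/N\ZZ)^2$, and functions on $E$ are identified with periodic functions on $\RR^2$.

\begin{condition}\label{C:landscape}
The potential $U$ is continuous and affine on each triangle. Its values $\omega_v$ at the vertices of $E$ are independent, with a common even density $\nu$ supported in $[-1,1]$. For some constant $\bar\nu$, we have $\nu\le\bar\nu$ everywhere and $\nu\ge1/\bar\nu$ on $[-1/\bar\nu,1/\bar\nu]$.
\end{condition}

The mean number of local minima of $U$ is $N^2/7$. We fix a temperature $\beta>0$ and wish to sample $\pi\propto e^{-U/\beta}\ud z$. The irreversible Langevin sampler is
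\begin{equation}\label{eq:sde}
\ud Z_t=\Bigl[-\nabla U(Z_t)+\frac1\veps J\nabla U(Z_t)\Bigr]\ud t+\sqrt{2\beta}\ud W_t,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}
Its drift is bounded, so it has a unique weak solution.

A \emph{contour} is a connected component of a level set $\{U=t\}$, where $t$ is not the height of a vertex. In $E$ it is a simple closed polygon with at most one segment in each triangle. The flow $F_t$ of $\dot z=J\nabla U(z)$ runs periodically along the contours, with constant velocity in each triangle. It preserves both Lebesgue measure and $\pi$.

For $0<\delta\le1$, let $K_\delta$ be the Metropolis-adjusted Langevin kernel. It proposes $z-\delta\nabla U(z)+\sqrt{2\beta\delta}\,\xi$ in $\RR^2$, with $\xi$ standard normal, and accepts by the Metropolis--Hastings rule for $e^{-U/\beta}$. Let $t_0=0$ and $t_{j+1}=t_j+\delta\zeta_j$, where the $\zeta_j$ are independent standard exponential variables. The integrator is
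\begin{subequations}\label{eq:scheme}
\begin{align}
&\bar Z_t=F_{(t-t_j)/\veps}(\bar Z_{t_j}),\qquad t\in[t_j,t_{j+1}),\label{eq:fast}\\
&\bar Z_{t_{j+1}}\sim K_\delta(\bar Z_{t_{j+1}-},\cdot).
\end{align}
\end{subequations}
Exponential durations are borrowed from randomized Hamiltonian Monte Carlo \cite{BS}. The measure $\pi$ is invariant for all $\veps$ and $\delta$. We let $\delta=0$ stand for \eqref{eq:sde}, and $\veps=\infty$ for the reversible sampler.

The mean flow time in a macro step is $T=\delta/\veps$. In \cite{LS} the fast substep is a single Euler step whose flow time tends to zero, which corresponds to $T\ll1$. Here $T$ is arbitrary. To carry out \eqref{eq:fast}, follow the contour one triangle at a time until the time is used up or the contour closes. If it closes, its period is known, and the remaining time is reduced modulo the period. So at most two turns are computed. A macro step then costs of order $\ell$ operations, where $\ell\ge1$ is the number of distinct triangles that \eqref{eq:fast} passes through.

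\begin{definition}\label{D:cost}
Fix the landscape and start from $\pi$. For $f\in L^2(\pi)$, let $\sigma^2(f)=\lim_{t\to\infty}t^{-1}\Var\int_0^tf(\bar Z_s)\ud s$. The relaxation time, the cost of a macro step, and the work per effective sample (for $\delta>0$) are
\[
\trel(\veps,\delta)=\sup_f\frac{\sigma^2(f)}{2\Var_\pi f},\qquad \mathsf c(T)=\EE\,\ell,\qquad \mathsf W(\veps,\delta)=\frac{\mathsf c(\delta/\veps)}{\delta}\,\trel(\veps,\delta).
\]
\end{definition}

\section{The averaging problem}\label{sec:averaging}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of normalized Lebesgue measure on $E$. The inner product of $L^2(\pi)$ is $\langle f,g\rangle=(f,\varrho g)$, where $\varrho=\varrho(U)\propto e^{-U/\beta}$ is bounded above and below. Constants $c,C$, and those implied by $\asymp$, do not depend on $N$, $\veps$, $\delta$ or the realization of the landscape.

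Let $A$ be the generator of the flow. It is skew-adjoint for both inner products, and $Ag=J\nabla U\cdot\nabla g$ for $g\in H^1$. The orthogonal projection $P$ onto its kernel is the time average along contours. The slow dynamics has the Dirichlet form
\[
\mc E_\delta(g)=\delta^{-1}\langle g,(I-K_\delta)g\rangle\quad(\delta>0),\qquad \mc E_0(g)=\beta\int|\nabla g|^2\ud\pi .
\]
Since $U$ and $\nabla U$ are bounded, the density of an accepted jump $y$ lies between $c\delta^{-1}e^{-C|y|^2/\delta}$ and $C\delta^{-1}e^{-c|y|^2/\delta}$. By Plancherel's theorem, for $0\le\delta\le1$,
\begin{equation}\label{eq:fourier}
\mc E_\delta(g)\asymp\sum_{k\in(2\pi/N)\ZZ^2}\min\{|k|^2,\delta^{-1}\}\,|\hat g(k)|^2 .
\end{equation}
Thus $\trel(\infty,\delta)\asymp N^2$, and the work of the reversible sampler is of order $N^2/\delta$. Splitting the frequencies at $|k|=\delta^{-1/2}$ also gives
\begin{gather}
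\mc E_\delta(g)\le C\min\{\|\nabla g\|^2,\delta^{-1}\|g\|^2\},\label{eq:form1}\\
|(g,\divop b)|^2\le C\,\mc E_\delta(g)\bigl(\|b\|^2+\delta\|\divop b\|^2\bigr).\label{eq:form2}
\end{gather}

Let $\veps>0$ and $\pi f=0$. By \eqref{eq:fourier} the semigroup decays exponentially on centered functions, so the Poisson equation with right hand side $f$ has a solution $u$. It satisfies
\begin{equation}\label{eq:weak}
\mc E_\delta(u,g)+\veps^{-1}\langle u,Ag\rangle=\langle f,g\rangle,\qquad \tfrac12\sigma^2(f)=\langle f,u\rangle=\mc E_\delta(u).
\end{equation}
Here $g$ is any function in $H^1$ or, if $\delta>0$, in the domain of $A$.

At $\veps=0$ the fast step goes once around the contour and stops at a uniformly distributed time. We write $T=\infty$ for this step. The process then lives on the graph whose points are the components of level sets, and its Dirichlet form is the restriction of $\mc E_\delta$ to the kernel of $A$. Accordingly we set
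\begin{equation}\label{eq:graph}
\trel(0,\delta)=\sup\bigl\{\Var_\pi(g)/\mc E_\delta(g):\ Ag=0,\ 0<\mc E_\delta(g)<\infty\bigr\}.
\end{equation}
For $\delta=0$ this is the inverse spectral gap of the diffusion on the graph. For smooth potentials, the restricted form is known to give the gluing conditions of Freidlin and Wentzell \cite{BR}.

We next recall some percolation. For this, take independent heights with density $\nu$ on all of $\ZZ^2$. A site $v$ is \emph{$t$-black} if $\omega_v>t$, and \emph{$t$-white} otherwise. The sites in a component of $\{U>t\}$ form one $t$-black cluster, and every point of the component is in a triangle with one of those sites. Let $B(x,a)$ be the box of radius $a$ about $x$, and let $\An(x;a,b)=\{v:a\le|v-x|_\infty\le b\}$. An \emph{arm} is a path of one color across such an annulus. Level $0$ is critical. There we use the Russo--Seymour--Welsh (RSW) estimates, the BK inequality, and the separation and extension of arms \cite[Section 4]{Nol}. We also use the following facts, which hold for some $\eta_0>0$.
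\begin{enumerate}
\item[(P1)] For $1\le a\le b/2$, the probability that $\An(x;a,b)$ has a $0$-black arm and a $0$-white arm is $\asymp(a/b)^{1/4}$.
\item[(P2)] Color each site $v$ with its own threshold $t_v$, where $|t_v|\le\eta_0a^{-3/4}$. The probability of four alternating arms from a site to distance $a$ is at most $Ca^{-5/4}$.
\item[(P3)] For $0<h\le\eta_0$, the $h$-black cluster of a site has diameter at least $a$ with probability at most $C\exp(-cah^{4/3})$.
\end{enumerate}
The exponents are due to Smirnov and Werner \cite{SW}. The estimates up to constants, and the order $h^{-4/3}$ of the correlation length, follow from \cite[Theorem 1.3]{DGLZ}. Quasi-multiplicativity, stability below the correlation length and exponential decay above it are Kesten's theory \cite{Kes}, in the form given in \cite[Sections 4.5, 6.1 and 7.4]{Nol}.

\section{Analysis of the multiscale integrator}\label{sec:analysis}

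Recall the function $\Theta$ from \eqref{eq:Theta}.

\begin{theorem}\label{T:main}
Assume Condition~\ref{C:landscape}. For all $\gamma,q>0$ there is $N_0=N_0(\gamma,q,\beta,\bar\nu)$ such that, for $N\ge N_0$, the following holds with probability at least $1-N^{-q}$. For all $\veps,\delta\in[0,1]$ and $T\in[0,\infty]$,
\begin{equation}\label{eq:main}
N^{-\gamma}\le\frac{\trel(\veps,\delta)}{\Theta(\veps,\delta)}\le N^{\gamma},\qquad
N^{-\gamma}\le\frac{\mathsf c(T)}{\min\{1+T^{3/7},N^{3/4}\}}\le N^{\gamma}.
\end{equation}
\end{theorem}

\begin{corollary}\label{C:work}
On the event of Theorem~\ref{T:main}, the following hold for $\veps\in[0,1]$ and $\delta\in(0,1]$.
\begin{enumerate}
\item Always $\mathsf W(\veps,\delta)\ge N^{7/4-2\gamma}$. If $\delta\ge1/N$ and $\veps\le\delta N^{-7/4}$, then $\mathsf W(\veps,\delta)\le4N^{7/4+2\gamma}$.
\item If $\delta\le\veps$, then $\mathsf W(\veps,\delta)\ge N^{2-2\gamma}$.
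\item The graph limit has $\trel(0,0)\le N^\gamma$. For $\veps>0$ we have $\veps^{-1}\trel(\veps,0)\ge N^{2-\gamma}\veps^{-3/13}$. The bound $\trel(\veps,0)\le N^\gamma$ requires $\veps^{-1}\ge N^{13(1-\gamma)/5}$, and $\veps^{-1}\ge N^{13/5}$ gives $\trel(\veps,0)\le2N^\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
With $T=\delta/\veps$,
\[
\Theta/\delta=\delta^{-1}+N+N^2T^{-4/7}+N^2T^{-10/13}\delta^{-3/13}.
\]
The two middle terms give $\mathsf W\ge N^{-2\gamma}\max\{N^{7/4},N^2T^{-1/7}\}$. If $\delta\ge1/N$ and $T\ge N^{7/4}$, each of the four terms is at most $N$. This proves (1) and (2). Part (3) is \eqref{eq:main} with $\delta=0$.
\end{proof}

A method that resolves the fast motion takes of order $1/\veps$ steps per unit time, so $\veps^{-1}\trel(\veps,0)$ measures its work. In contrast, the choice $\delta=1/N$, $\veps\le N^{-11/4}$ attains both the relaxation time of the graph and the least possible work.

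The gain is not confined to the plane. Let $H_v$ be the piecewise linear function on $E$ that equals $1$ at the vertex $v$ and $0$ at the other vertices. On $E^n$, consider
\begin{equation}\label{eq:tensor}
U(z_1,\dots,z_n)=\sum_{v_1,\dots,v_n}\omega_{v_1,\dots,v_n}H_{v_1}(z_1)\cdots H_{v_n}(z_n),
\end{equation}
with independent heights, uniform on $[-1,1]$. Split the irreversible drift into the planar fields $J\nabla_{z_i}U$, and let $P_i$ be the fast step with $T=\infty$ in the variable $z_i$.

\begin{theorem}\label{T:high}
Fix $n\ge1$ and $\beta,\gamma,q>0$. For large $N$, with probability at least $1-N^{-q}$, the $\pi$-reversible chain $\mathsf M=\frac12K_1+\frac1{2n}\sum_iP_i$ for the potential \eqref{eq:tensor} has spectral gap at least $N^{-1-\gamma}$, and its steps cost at most $N^{3/4+\gamma}$ on average. The chain $K_1$ alone has spectral gap at most $CN^{-2}$.
\end{theorem}

The proof has two parts. Section~\ref{S:geometry} states three geometric properties of the landscape, and Sections~\ref{S:cell}--\ref{S:high} deduce the theorems from them. Section~\ref{S:percolation} shows that the properties hold with high probability.

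\subsection{The geometry of the contours}\label{S:geometry}

Fix a small $\gamma>0$ and put $\Lambda=N^\gamma$. A \emph{scale} is a power of two $r$ with $2\le r\le N/\Lambda^2$. For a constant $\eta>0$, define
\[
h_r=\eta r^{-3/4},\qquad \mc S_r=\{z\in\RR^2:|U(z)|<h_r\}.
\]
Components and diameters are taken in $\RR^2$. Almost surely, no vertex has height $0$, $\pm h_r$ or $\pm h_r/2$.

\begin{lemma}\label{L:good}
There are $\eta,c>0$ such that, for every $q$ and all large $N$, with probability at least $1-N^{-q}$ we have $\Var_\pi U\ge c$ and, for every scale $r$:
\begin{enumerate}
\item[(a)] every component of $\{|U|\ge h_r/2\}$ has diameter at most $\Lambda r$;
\item[(b)] every path in $\mc S_r$ of diameter at least $\Lambda r$ has length at least $cr^{7/4}$;
\item[(c)] in each box $B(x,r)$, $x\in\ZZ^2$, the unbounded components of $\mc S_r$ have total area at most $\Lambda r$ and meet at most $\Lambda r^{7/4}$ triangles.
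\end{enumerate}
\end{lemma}

Through Section~\ref{S:cost} we work on this event. We write $a\lessapprox b$ if $a\le C\Lambda^{C_0}b$, where $C_0$ is an absolute constant and $C$ may depend on $\gamma$. Since $\gamma$ is arbitrary, it suffices to prove Theorem~\ref{T:main} up to such factors. We take $\gamma$ so small that the quantities below which are $\lessapprox1/N$ tend to zero. For every $R\in[1,N]$ there is a scale $r$ with $R\lessapprox r\lessapprox R$; we say that it \emph{matches} $R$.

Let $t$ be $h_r$ or $h_r/2$. By (a), the set $\{|U|=t\}$ is a locally finite union of disjoint simple closed polygons of diameter at most $\Lambda r$. The closed discs that they bound are nested or disjoint, and each lies in a maximal one. Call the maximal discs \emph{$t$-islands}. The complement of the $t$-islands is open, connected and unbounded, and $|U|\ne t$ on it. By (a), therefore, $|U|<t$ on it. For $t=h_r$ we call this complement the \emph{backbone} $\mc B_r$. Properties (b) and (c) apply to it, so it occupies a fraction $\lessapprox1/r$ of any box of radius at least $r/2$.

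Let $D(z)\in(0,\infty]$ be the diameter of the contour through $z$. A contour that meets an island stays in it. Hence $D(z)>\Lambda r$ implies that the contour lies in $\mc B_r$. It follows that, for $1\le R\le N$,
\begin{equation}\label{eq:tail}
\|\mathbf 1_{D>R}\|^2\lessapprox1/R,\qquad\text{and hence}\qquad \|\min\{D,R\}\|^2\lessapprox R .
\end{equation}

The next lemma gives coordinates that are accurate at scale $r$ and nearly constant along the flow.

\begin{lemma}\label{L:snap}
For each scale $r$ there are Lipschitz maps $X_r,X_r':\RR^2\to\RR^2$, with $X_r(z)-z$ and $X_r'$ periodic, such that $|X_r(z)-z|\le C\Lambda r$ and, almost everywhere,
\[
|\nabla X_r-X_r'\otimes\nabla U|\lessapprox r^{-3/4},\qquad |X_r'|\lessapprox r^{7/4},\qquad|\nabla X_r'|\lessapprox r^{5/2},\qquad |AX_r'|\lessapprox1 .
\]
Both $\nabla X_r$ and $X_r'$ vanish outside $\mc B_r$. In particular $|\nabla X_r|\lessapprox r^{7/4}$ and $|AX_r|\lessapprox r^{-3/4}$.
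\end{lemma}

\begin{proof}
Write $h=h_r$. Let $\wt U$ equal $U$ on $\mc B_r$, and on each $h$-island let it equal the boundary value $\pm h$. Then $\wt U$ is Lipschitz, it is constant on contours, and $\nabla\wt U=\mathbf 1_{\mc B_r}\nabla U$. The complement of the $h/2$-islands is connected, unbounded and contained in $\mc S_r$, so it lies in $\mc B_r$. Thus $\{|\wt U|>h/2\}$ lies in the interiors of the $h/2$-islands. On each $h/2$-island, let $\Xout$ be its barycenter.

Let $d(z,z')$ be the infimum of the lengths of paths in $\mc B_r$ from $z$ to $z'$. Cutting a path into pieces and using (b), we find $\lambda\lessapprox r^{-3/4}$ such that $\lambda d(z,z')\ge|z-z'|$ whenever $|z-z'|\ge\Lambda r$. On $\mc B_r$, define
\[
\Xin_i(z)=\inf_{z'\in\mc B_r}\bigl[z_i'+\lambda d(z,z')\bigr],\qquad i=1,2 .
\]
Then $z_i-\Lambda r\le\Xin_i(z)\le z_i$, and $\Xin_i$ is locally $\lambda$-Lipschitz. Fix a smooth function $\phi$, equal to $1$ on $[-0.6,0.6]$ and supported in $(-0.9,0.9)$, and set
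\[
X_r=\phi(\wt U/h)\Xin+\bigl(1-\phi(\wt U/h)\bigr)\Xout,\qquad X_r'=h^{-1}\phi'(\wt U/h)(\Xin-\Xout).
\]
Each of $\Xin$ and $\Xout$ is defined near the support of its coefficient. We have $\nabla X_r-X_r'\otimes\nabla U=\phi(\wt U/h)\nabla\Xin$ and $AX_r'=h^{-1}\phi'(\wt U/h)A\Xin$. The bounds follow from $|\Xin-\Xout|\le C\Lambda r$.
\end{proof}

The same conclusions hold for $r=1$ with $X_1(z)=z$, $X_1'=0$ and $\mc B_1=\RR^2$.

\subsection{The cell problem}\label{S:cell}

The equation $A\psi=\varphi$ can be solved only if $\varphi$ has mean zero on every contour. The next lemma solves it for any $\varphi$ of total mean zero, up to the divergence of a field that we control. Without the term $A\psi$, that field could need to be of order $N\|\varphi\|$.

\begin{lemma}\label{L:cell}
Let $1\le R\le N$ and let $\varphi\in L^2(E)$ satisfy $(\varphi,1)=0$ and $\|\varphi\|\le1$. Then $\varphi=\divop b+A\psi$, where $\psi\in H^1(E)$ and
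\[
\|b\|\lessapprox1+NR^{-5/4},\qquad\|A\psi\|\lessapprox NR^{-1/2},\qquad\|\psi\|\lessapprox NR^{5/4},\qquad\|\nabla\psi\|\lessapprox NR^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $R$ is a scale. Fix $\theta\in C_c^\infty(\RR^2)$ with $\sum_{v\in\ZZ^2}\theta(\cdot+v)=1$, and put $\theta_s=s^{-2}\theta(\cdot/s)$. Then $\int\theta=1$ and $\varphi*\theta_N=0$. For $0\le k\le k_*=\lceil\log_2N\rceil$, let
\[
s_k=N2^{k-k_*},\qquad r_k=\min\{2^k,R\},\qquad \varphi_k=(\varphi*\theta_{s_k})(X_{r_k})\,\det\nabla X_{r_k}.
\]
Note that $r_k\le2s_k$ and $\varphi_{k_*}=0$. Since $s_0\le1$, the function $\varphi-\varphi_0=\varphi-\varphi*\theta_{s_0}$ is the divergence of a field of norm at most $C$. It remains to decompose each difference $\varphi_{k+1}-\varphi_k$.

Fix $k$ and write $s=s_k$, $r=r_k$. For $x\in\RR^2$ and $t\in[0,1]$, define maps of $z$ by
\[
\Phi_t=(1-t)\frac{X_{r_k}-x}{s_k}+t\,\frac{X_{r_{k+1}}-x}{s_{k+1}},\qquad
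\Phi_t'=(1-t)\frac{X'_{r_k}}{s_k}+t\,\frac{X'_{r_{k+1}}}{s_{k+1}},\qquad\Psi=\Phi_1-\Phi_0 .
\]
Cartan's homotopy formula for the form $\theta(y)\ud y_1\wedge\mathrm dy_2$ reads
\begin{equation}\label{eq:cartan}
\theta(\Phi_1)\det\nabla\Phi_1-\theta(\Phi_0)\det\nabla\Phi_0=\curl\int_0^1\theta(\Phi_t)\bigl(\Psi^1\nabla\Phi_t^2-\Psi^2\nabla\Phi_t^1\bigr)\ud t .
\end{equation}
Here superscripts denote components and $\curl a=\partial_1a_2-\partial_2a_1=\divop(Ja)$. By mollification, the formula holds for Lipschitz maps in the sense of distributions. Write the integral on the right as $w\nabla U+e$, where
\[
w(x,z)=\int_0^1\theta(\Phi_t)\det(\Psi,\Phi_t')\ud t .
\]
Since $\curl(w\nabla U)=Aw$, integration of \eqref{eq:cartan} against $\varphi(x)\ud x$ gives
\[
\varphi_{k+1}-\varphi_k=A\psi_k+\divop b_k,\qquad\psi_k=\int_{\RR^2}\varphi(x)w(x,\cdot)\ud x,\qquad b_k=\int_{\RR^2}\varphi(x)Je(x,\cdot)\ud x .
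\]
Both $\psi_k$ and $b_k$ are periodic.

The map $\Phi_t$ differs by at most $C\Lambda$ from $(1-t/2)(z-x)/s$. So on the support of $\theta(\Phi_t)$ we have $|z-x|\le C\Lambda s$ and $|\Psi|\le C\Lambda$. Lemma~\ref{L:snap}, the product rule and $r\le2s$ now give
\[
|e|\lessapprox\frac{r^{-3/4}}s,\qquad|Aw|\lessapprox\frac r{s^2}+\frac1s\lessapprox\frac1s,\qquad|w|\lessapprox\frac{r^{7/4}}s,\qquad|\nabla w|\lessapprox\frac{r^{7/2}}{s^2}+\frac{r^{5/2}}s\lessapprox\frac{r^{5/2}}s .
\]
All four kernels vanish unless $|z-x|\le C\Lambda s$ and $z\in\mc B_{r_k}\cup\mc B_{r_{k+1}}$. The indicator of this set has integral $\lessapprox s^2$ in $x$ and $\lessapprox s^2/r$ in $z$. By Schur's test, it defines an operator of norm $\lessapprox s^2r^{-1/2}$ on $L^2(E)$. Therefore
\[
\|b_k\|\lessapprox sr^{-5/4},\qquad\|A\psi_k\|\lessapprox sr^{-1/2},\qquad\|\psi_k\|\lessapprox sr^{5/4},\qquad\|\nabla\psi_k\|\lessapprox sr^2 .
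\]
For each $k$, either $s\le r\le R$, or $r=R$ and $s\le N$. Summing over the $O(\log N)$ values of $k$ proves the lemma.
\end{proof}

\subsection{The relaxation time}\label{S:relax}

We prove the first half of \eqref{eq:main}. Set
\[
\mu(x)=x^{-3/2}+\delta,\qquad R_0=\max\{\veps^{-4/13},(\delta/\veps)^{4/7}\},\qquad R=\min\{R_0,N\},\qquad\mu=\mu(R),
\]
with $R_0=\infty$ if $\veps=0$. For $\veps>0$ we have $\veps R_0^{7/4}=\max\{R_0^{-3/2},\delta\}$. Hence
\begin{equation}\label{eq:balance}
\veps R^{7/4}\le\mu,\qquad\text{and}\qquad\veps R^{7/4}\ge\mu/2\quad\text{if }R<N .
\end{equation}
Moreover, $\mu(R_0)/R_0\asymp\veps^{10/13}+\veps^{4/7}\delta^{3/7}$ and $\mu(x)/x$ is decreasing. So
\[
\Theta\asymp1+N^2\mu/R .
\]

\emph{Upper bound.} Let $\pi f=0$ and $\|\varrho f\|=1$, and apply Lemma~\ref{L:cell} to $\varphi=\varrho f$. Since $\divop b=\varphi-A\psi$,
\begin{equation}\label{eq:bbound}
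\|b\|^2+\delta\|\divop b\|^2\lessapprox1+N^2R^{-5/2}+\delta N^2/R\lessapprox\Theta .
\end{equation}
If $\veps=0$ and $Af=0$, then $\Var_\pi f=(f,\varphi)=(f,\divop b)$. So \eqref{eq:form2} and \eqref{eq:bbound} give $\trel(0,\delta)\lessapprox\Theta$.

If $\veps>0$, put $g=\psi/\varrho$. As $\varrho$ is a function of $U$, we have $A\psi=\varrho Ag$. By \eqref{eq:weak},
\[
\mc E_\delta(u)=(u,\varphi)=(u,\divop b)-\veps\,\mc E_\delta(u,g)+\veps\langle f,g\rangle .
\]
From \eqref{eq:form1}, Lemma~\ref{L:cell} and \eqref{eq:balance},
\[
\veps^2\bigl(\mc E_\delta(g)+\|g\|^2\bigr)\lessapprox\veps^2N^2R^{5/2}\min\{R^{3/2},\delta^{-1}\}\lessapprox\frac{\veps^2N^2R^{5/2}}{\mu}\le\frac{N^2\mu}R .
\]
Thus $\mc E_\delta(u)\lessapprox\Theta^{1/2}\mc E_\delta(u)^{1/2}+\Theta^{1/2}$. Since $\Theta\ge1$, this gives $\sigma^2(f)\lessapprox\Theta$.

\emph{Lower bound.} Suppose that $g$ is admissible in \eqref{eq:weak} and $\varrho Ag=\divop b$. Take $f=g-\pi g$ there, and use \eqref{eq:form2} and $\mc E_\delta(u)\le\trel\Var_\pi g$. This gives
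\begin{equation}\label{eq:test}
\Var_\pi g\le C\,\trel\Bigl[\mc E_\delta(g)+\veps^{-2}\bigl(\|b\|^2+\delta\|Ag\|^2\bigr)\Bigr].
\end{equation}
When $Ag=0$ the second term is absent, and then the inequality also holds for $\veps=0$, by \eqref{eq:graph}.

The choice $g=U$ gives $\trel\ge c$. Next let $G(z)=\cos(2\pi z_1/N)$, so that $\Var_\pi G\ge c$ and $|\nabla G|\le C/N$. We have $|PG-G|\le C\min\{D,N\}/N$, so $\|PG-G\|^2\lessapprox1/N$ by \eqref{eq:tail}. For $\delta>0$, \eqref{eq:form1} gives
\begin{equation}\label{eq:near}
\mc E_\delta(g)\le CN^{-2}+C\delta^{-1}\|g-G\|^2\qquad\text{for all }g\in L^2 .
\end{equation}
The choice $g=PG$ therefore gives $\trel\gtrapprox N\delta$. This settles the case $R=N$.

Let $R<N$. Take a scale $r$ that matches $R$, and use the notation of the proof of Lemma~\ref{L:snap}. Define
\[
\Xi(t)=\phi(t/h)\int_0^t\varrho(t')\ud t',\qquad\chi=\Xi'/\varrho .
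\]
Then $\chi=1$ on $[-0.6h,0.6h]$, both functions vanish outside $(-0.9h,0.9h)$, and $|\Xi|\le Ch$, $|\chi|\le C$, $|\chi'|\le C/h$. Consider
\[
g=\chi(\wt U)\,G(\Xin)+\bigl(1-\chi(\wt U)\bigr)G^\sharp,\qquad
G^\sharp=\begin{cases}G(\Xout)&\text{if }\delta\le r^{-3/2},\\ PG&\text{if }\delta>r^{-3/2}.\end{cases}
\]
The second term of $g$ is constant on contours. Hence
\[
\varrho Ag=\Xi'(\wt U)\,A[G(\Xin)]=\divop b,\qquad b=-\Xi(\wt U)\,J\nabla[G(\Xin)] .
\]
These functions are supported in $\mc B_r$, where $|\nabla[G(\Xin)]|\lessapprox r^{-3/4}/N$. So $\|Ag\|^2\lessapprox r^{-5/2}/N^2$ and $\|b\|^2\lessapprox r^{-4}/N^2$. By \eqref{eq:balance},
\[
\veps^{-2}\bigl(\|b\|^2+\delta\|Ag\|^2\bigr)\lessapprox\frac{\mu}{\veps^2N^2R^{5/2}}\lessapprox\frac R{N^2\mu}.
\]

If $\delta\le r^{-3/2}$, then $|g-G|\le C\Lambda r/N\le C/\Lambda$ and $|\nabla g|\lessapprox\mathbf 1_{\mc B_r}r^{7/4}/N$. So $\mc E_\delta(g)\lessapprox r^{5/2}/N^2$. If $\delta>r^{-3/2}$, note that $D\le\Lambda r$ wherever $\chi(\wt U)\ne1$. So
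\[
|g-G|\le CN^{-1}\bigl(\Lambda r\,\mathbf 1_{\mc B_r}+\min\{D,\Lambda r\}\bigr).
\]
Then \eqref{eq:tail} gives $\|g-G\|^2\lessapprox r/N^2$, and \eqref{eq:near} gives $\mc E_\delta(g)\lessapprox r/(N^2\delta)$. In both cases $\Var_\pi g\ge c$ and $\mc E_\delta(g)\lessapprox R/(N^2\mu)$. By \eqref{eq:test}, $\trel\gtrapprox N^2\mu/R$. \qed

\subsection{The cost of a macro step}\label{S:cost}

We prove the second half of \eqref{eq:main}. The speed of the flow is bounded, and a curve of length $L$ meets at most $C(1+L)$ triangles. So $\ell\le C(1+\zeta T)$, where $\zeta$ is the exponential variable of the step. This settles $T\le1$. For $T\ge1$, put $R=\min\{T^{4/7},N\}$. We must show that $R^{3/4}\lessapprox\mathsf c(T)\lessapprox R^{3/4}$.

\emph{Upper bound.} Let $r$ match $R$. A contour with $D\le2\Lambda$ meets at most $C\Lambda^2$ triangles. For a scale $r'<r$, a contour with $\Lambda r'<D\le2\Lambda r'$ lies in $\mc B_{r'}$, so it meets $\lessapprox(r')^{7/4}$ triangles by (c). Such contours have probability $\lessapprox1/r'$. Altogether, the contours with $D\le\Lambda r$ contribute $\lessapprox r^{3/4}$ to $\EE\ell$.

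The other contours lie in $\mc B_r$ and have probability $\lessapprox1/r$. On them the mean of $\ell$ is at most $C(1+T)$. Also $\ell\lessapprox N^2r^{-1/4}$, by (c) applied to the whole torus. We use the first bound if $R<N$ and the second if $R=N$. Either way the contribution is $\lessapprox R^{3/4}$.

\emph{Lower bound.} Let $Y\le N$ be the distance in $E$ between the two ends of the fast step. We claim that
\begin{equation}\label{eq:length}
Y^{7/4}\lessapprox\ell .
\end{equation}
This is clear if $Y\le2\Lambda$. Otherwise take a scale $r$ with $\Lambda r<Y\lessapprox r$. The contour lies in $\mc B_r$, and the trajectory contains an arc of length at most $\sqrt2\,\ell$ that joins its two ends. So (b) gives the claim.

If $\zeta\le\Lambda$ or $T=\infty$, then $Y\lessapprox R$, by \eqref{eq:length} and $Y\le N$. Using \eqref{eq:length} once more,
\begin{equation}\label{eq:Y}
\EE Y^2\lessapprox R^{1/4}\mathsf c(T)+N^2e^{-\Lambda}\lessapprox R^{1/4}\mathsf c(T).
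\end{equation}
Let $g(z)$ be the mean of $G$ at the end of a fast step from $z$. Then $\|g-G\|^2\le CN^{-2}\EE Y^2$. For finite $T$ we have $g=(I-TA)^{-1}G$, and for $T=\infty$ we have $g=PG$. In both cases $Ag=(g-G)/T$. Lemma~\ref{L:cell} with $\varphi=G$ gives
\begin{align*}
\tfrac12=\|G\|^2&=-(\nabla G,b)+(G-g,A\psi)-(Ag,\psi)\\
&\lessapprox N^{-1}+R^{-5/4}+(\EE Y^2)^{1/2}\bigl(R^{-1/2}+R^{5/4}/T\bigr).
\end{align*}
Since $R\le N$ and $R^{7/4}\le T$, this yields $R\lessapprox1+\EE Y^2$. With \eqref{eq:Y} we obtain $\mathsf c(T)\gtrapprox R^{3/4}$. This completes the proof of Theorem~\ref{T:main}, given Lemma~\ref{L:good}. \qed

\subsection{The higher-dimensional case}\label{S:high}

\begin{proof}[Proof of Theorem~\ref{T:high}]
The comparison \eqref{eq:fourier} holds on $E^n$ with the same proof, and it gives the claim about $K_1$.

A \emph{slice} is obtained by freezing all the variables but one $z_i$. On a slice, $U$ is piecewise linear with independent, identically distributed heights. Each height is a convex combination of at most $3^{n-1}$ independent uniform variables. Its density is even, log-concave, supported in $[-1,1]$ and at most $3^n$. It is therefore at least $1/4$ on $[-3^{-n}/4,3^{-n}/4]$. So every slice satisfies Condition~\ref{C:landscape} with $\bar\nu=4\cdot3^n$.

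Call a slice good if $\trel(0,1)\le2N^{1+\gamma/2}$ and $\mathsf c(\infty)\le N^{3/4+\gamma/2}$ on it. Let $\mc N$ be the union of the other slices. Apply Theorem~\ref{T:main} with a larger $q$, followed by Fubini's theorem and Markov's inequality. With probability at least $1-N^{-q}$, the Lebesgue volume of $\mc N$ is then at most $1/N$. A contour in a slice meets at most $2N^2$ triangles, so the bound on the cost follows.

On a good slice, apply \eqref{eq:graph} to $Pg$ and \eqref{eq:form1} to $g-Pg$. This bounds the variance of any $g$ by $CN^{1+\gamma/2}(\mc E_1(g)+\|g-Pg\|^2)$. Now let $g$ have Lebesgue mean zero on $E^n$. Tensorization of the variance for Lebesgue measure and \eqref{eq:fourier} give
\[
\|g\|^2\le CN^{1+\gamma/2}\langle g,(I-\mathsf M)g\rangle+n\|g\mathbf 1_{\mc N}\|^2 .
\]
The part of $g$ with frequencies $|k|>1$ has squared norm at most $C\mc E_1(g)$. The remaining part has squared supremum at most $CN^{2n}\|g\|^2$. Hence $\|g\mathbf 1_{\mc N}\|^2\le C\mc E_1(g)+CN^{-1}\|g\|^2$. For large $N$ the last term is absorbed on the left, and the bound on the gap follows.
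\end{proof}

\subsection{Proof of the geometric estimates}\label{S:percolation}

It remains to prove Lemma~\ref{L:good}. A path in the layer $\{|U|<h\}$ need not follow one contour, since it can change contours at any site with $|\omega_v|<h$. We must show that such changes neither enlarge the backbone nor shorten its crossings by much. The approach through pivotal sites is that of Kesten \cite{Kes} and of Garban, Pete and Schramm \cite{GPS}.

The next three lemmas concern independent heights on $\ZZ^2$, and $r$ is a power of two. Let $\mc A_h(x;a,b)$ be the event that $\An(x;a,b)$ has a $(-h)$-black arm and an $h$-white arm, which may share sites. A path in $\{|U|<h\}$ across the annulus forces this event. A \emph{crossing arc} of a lattice rectangle $\Omega$ is a component of $\{U=0\}\cap\Omega$ that joins the bottom to the top.

\begin{lemma}\label{L:arms}
Let $0<\alpha<1/4$. There are $\eta,C$ such that $\PP(\mc A_h(x;a,b))\le C(a/b)^\alpha$ whenever $1\le a<b$ and $h\le\eta b^{-3/4}$.
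\end{lemma}

\begin{lemma}\label{L:arcs}
Let $M\ge1$ be an integer and $p>0$. There is $c_1>0$ such that, for large $r$, with probability at least $1-p$ every crossing arc of $[-Mr,Mr]\times[0,r]$ crosses at least $c_1r^{7/4}$ edges.
\end{lemma}

\begin{lemma}\label{L:short}
Let $p>0$. There are $\eta,c>0$ such that, for all $r$ and $h\le\eta r^{-3/4}$, the following event has probability at most $p$: some path in $\{|U|<h\}$ of length at most $cr^{7/4}$ crosses $[-4r,4r]\times[0,3r]$ from bottom to top.
\end{lemma}

We use one observation twice. Suppose that the thresholds of a given set of sites move together, continuously and monotonically, within $[-h,h]$, while the other thresholds stay fixed in $[-h,h]$. Call a site $v$ \emph{$a$-pivotal} if it changes color and, at that moment, has four alternating arms to distance $a$. For $a<2$ we ask only for the change of color. This event depends only on the heights in $B(v,a)$. Conditioning on $\omega_v$ fixes the moment of the change, so (P2) gives
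\begin{equation}\label{eq:pivotal}
\PP(v\text{ is $a$-pivotal})\le Ch(1+a)^{-5/4}\qquad\text{if }h\le\eta_0a^{-3/4}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{L:arms}]
Let $M,a\ge8$ with $Ma\le b$. Suppose that $\An(x;a,Ma)$ has a $(-h)$-black arm, but $\An(x;2a,Ma/2)$ has no $0$-black arm. Raise the thresholds in the smaller annulus from $-h$ to $0$, and leave the others at $-h$. At the end no black arm crosses the larger annulus. The site whose change of color destroys the last one is $a/2$-pivotal. By \eqref{eq:pivotal}, this has probability at most $C(Ma)^2ha^{-5/4}\le C\eta M^{5/4}$. The same holds for white arms. With (P1),
\[
\PP(\mc A_h(x;a,Ma))\le CM^{-1/4}+C\eta M^{5/4}\le(2M)^{-\alpha},
\]
if we choose first $M$ large and then $\eta$ small. For a general annulus, multiply this bound over disjoint annuli whose inner radii grow by the factor $2M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:arcs}]
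We make repeated trials, each with a second moment bound; compare the treatment of the lowest crossing in \cite{DHS}. All colors refer to level $0$.

Let $e$ be an edge of the bottom side whose endpoints have different colors. Follow the line $\{U=0\}$ from $e$ into the upper half-plane, until it returns to height $0$, and reveal only the colors of the endpoints of the edges that it crosses. The number of these lines that reach height $r/2$ inside the rectangle is at most twice the number of disjoint black vertical crossings of its lower half. By RSW and BK, the mean of this number is at most a constant $C_M$.

Fix an integer $j$. Put $a=\lfloor r/(20j)\rfloor$ and $y_i=r/2+10ai$ for $0\le i\le j$. We claim that there is an absolute $c_0>0$ with the following property. Given the exploration up to its first visit to height $y_i$, the probability that the line goes on to height $y_{i+1}$ while crossing fewer than $c_0a^{7/4}$ edges is at most $1-c_0$. The mean number of crossing arcs with fewer than $c_0a^{7/4}$ edges is then at most $C_M(1-c_0)^j$, and the lemma follows by taking $j$ large.

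To prove the claim, note that the explored arc cuts the strip $\RR\times[0,y_i]$ into a left part and a right part. All revealed sites lie in this strip. By symmetry, suppose that those on the left are black and those on the right are white. Each of these two sets is connected. Move the origin to an endpoint of the last edge crossed, and consider the box $Q=[-a,a]\times[4a,6a]$ and the two disjoint corridors
\begin{align*}
V_1&=[-2a,-a]\times[-2a,6a]\ \cup\ [-2a,2a]\times[-2a,-a]\ \cup\ [a,2a]\times[-2a,0],\\
V_2&=[a,4a]\times[4a,6a]\ \cup\ [3a,4a]\times[-4a,6a]\\
&\qquad\cup\ [-4a,4a]\times[-4a,-3a]\ \cup\ [-4a,-3a]\times[-4a,0].
\end{align*}
The corridor $V_1$ leaves $Q$, enters the strip to the left of the tip, passes below the tip, and ends at $[a,2a]\times\{0\}$. The corridor $V_2$ goes the other way round and ends at $[-4a,-3a]\times\{0\}$. Call an edge in the central quarter of $Q$ \emph{good} if one endpoint has a black path in $Q\cup V_1$ to the end of $V_1$, and the other has a white path in $Q\cup V_2$ to the end of $V_2$.

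In critical percolation each such edge is good with probability at least $ca^{-1/4}$, by (P1) and the separation and extension of arms. Two edges at distance $d$ are both good with probability at most $C(1+d)^{-1/4}a^{-1/4}$, by (P1) in three disjoint annuli. So the number of good edges has mean at least $ca^{7/4}$ and second moment at most $Ca^{7/2}$. By the Paley--Zygmund inequality, it is at least $c_0a^{7/4}$ with probability at least $c_0$.

Apply this to the coloring in which the revealed sites are resampled independently, and let $e'$ be a good edge. Its black path enters the strip only through the left part, and it must cross the explored arc. So it meets a revealed site, and the first one that it meets is on the left. That site is black in the true coloring, and so are all earlier sites of the path. The same reasoning applies to the white path. Thus, in the true coloring, the endpoints of $e'$ are joined to those of $e$ by a simple black path and a simple white path, at heights between $0$ and $y_i+6a$.

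Together with $e$ and $e'$, these paths form a Jordan curve on which $U$ vanishes only once on $e$ and once on $e'$. Our line enters its interior at $e$. It therefore cannot reach height $y_{i+1}$ without crossing $e'$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:short}]
Bounded values of $r$ are covered by decreasing $c$, so let $r$ be large. Put
\[
\Omega=[-Mr,Mr]\times[r,2r],\qquad\Omega'=[-(M+1)r,(M+1)r]\times[0,3r].
\]
Between a black and a white vertical crossing of $\Omega$ there is a crossing arc. By RSW we can therefore fix $M$ so that, with probability at least $1-p/3$, there is a crossing arc in $\{z_1\le-5r\}$ and another in $\{z_1\ge5r\}$. By Lemma~\ref{L:arcs}, with probability at least $1-p/3$, every crossing arc of $\Omega$ crosses at least $k=c_1r^{7/4}$ edges.

Consider pairs of sites, each an endpoint of an edge crossed by a crossing arc. Call such a pair \emph{broken} if its sites are joined by a $0$-black path in $\Omega$ but by no $h$-black path in $\Omega'$, or by a $0$-white path in $\Omega$ but by no $(-h)$-white path in $\Omega'$.

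Suppose that the two likely events above occur and that there is a path as in the statement. We may take it simple, so that it cuts $\Omega'$ into a left part and a right part. If $c$ is small, it meets at most $k/2$ edges. Each crossing arc then has at least $k/4$ of its edges entirely on the left, or at least $k/4$ entirely on the right. All edges of the first arc are on the left, and all edges of the last are on the right. So there are two consecutive crossing arcs, the first with $k/4$ edges on the left and the second with $k/4$ edges on the right.

No zero line in $\Omega$ separates these two arcs. Hence the sites along their facing sides belong to one cluster of $\Omega$ at level $0$. On the other hand, $|U|\ge h$ along an $h$-black or $(-h)$-white path, so such a path cannot pass from the left part to the right part. A site has six edges, and so there are at least $(k/24)^2$ broken pairs.

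We now bound the mean number of broken pairs $y,y'$. By symmetry, take the black case. Keep the thresholds in $\Omega'\setminus\Omega$ at $h$, and raise those in $\Omega$ from $0$ to $h$. Some site $v\in\Omega$ destroys the black connection between $y$ and $y'$ in $\Omega'$. Label the pair so that $|v-y|_\infty\le|v-y'|_\infty$, and put
\[
a=\min\{|v-y|_\infty,r\},\qquad d=\min\{|y-y'|_\infty,r\}.
\]
Then $v$ is $a/10$-pivotal. Because $y$ and $y'$ are next to crossing arcs, there are arms of both colors at level $0$ in each of
\[
\An(y;2,\min\{a,d\}/10),\qquad\An(y;10a+2,d/10),\qquad\An(y';2,d/10),
\]
where empty annuli are ignored. These annuli and $B(v,a/10)$ are disjoint. By (P1) and \eqref{eq:pivotal}, the probability for given $y,y',v$ is at most $Ch(1+a)^{-5/4}(1+d)^{-1/2}$. Summing over $v$ and then over $y,y'$, the mean number of broken pairs is at most
\[
C_M\,h\,r^{3/4}\,r^{7/2}\le C_M\,\eta\,r^{7/2}.
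\]
For small $\eta$, Markov's inequality shows that $(k/24)^2$ broken pairs occur with probability at most $p/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:good}]
Each local event used below depends on a box of radius at most $C\Lambda r\le CN/\Lambda$. It therefore has the same probability on the torus as on $\ZZ^2$. There are $O(N^2\log N)$ positions and scales, so it suffices to obtain failure probabilities smaller than any power of $N$. Choose $\eta\le\eta_0$ so that Lemma~\ref{L:arms} holds with $\alpha=1/4-\gamma/2$, and Lemma~\ref{L:short} holds with a $p$ such that $8(4p)^{1/81}\le1/2$.

Since $U$ is affine on triangles, $\Var_\pi U$ is at least $cN^{-2}\sum(\omega_v-\omega_{v'})^2$, where the sum is over any family of disjoint edges $vv'$. Hoeffding's inequality gives $\Var_\pi U\ge c$. Property (a) follows from (P3) and its analogue for white clusters, with failure probability $Ce^{-c\Lambda}$ for each site.

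For (b), call $x\in r\ZZ^2$ bad if a path in $\mc S_r$ of length at most $cr^{7/4}$ joins $B(x,r)$ to the boundary of $B(x,4r)$. Such a path crosses one of four $8r\times3r$ rectangles in the short direction. So $x$ is bad with probability at most $4p$. These events are independent for points in the same class modulo $9r$. A path that violates (b) produces a self-avoiding chain of $j=\lfloor\Lambda/4\rfloor$ bad points, each among the eight neighbors of the one before. At least $j/81$ of them are in one class. From a given starting point, such a chain exists with probability at most $8^j(4p)^{j/81}\le2^{-j}$.

For (c) we bound all moments, in the manner of \cite{Ngu}. For $x\in\ZZ^2$, let $I_x$ indicate that a path in $\mc S_r$ joins the square $x+[0,1]^2$ to the boundary of $B(x,r)$. Let $a_x\le1$ be the area of $\mc S_r$ in that square. At each point, $U$ has a density bounded by $3\bar\nu$, so $\EE a_x\le Ch_r$. Fix sites $x_1,\dots,x_k$ in a box of radius $2r$, and put
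\[
d_1=r,\qquad d_i=\min\Bigl\{r,\ \min_{l<i}|x_i-x_l|_\infty\Bigr\}.
\]
From the range of radii $[4,d_i/4]$, remove the intervals $[\frac12|x_i-x_l|_\infty,2|x_i-x_l|_\infty]$ with $l>i$. What remains defines at most $k$ annuli about $x_i$, and the product of their ratios of radii is at least $c_k(1+d_i)$.

For $l>i$, the annuli about $x_l$ lie in $B(x_l,|x_i-x_l|_\infty/4)$, which the annuli about $x_i$ avoid. So all the annuli are disjoint. They also avoid all the squares $x_l+[0,1]^2$. If $I_{x_i}=1$, the event $\mc A_{h_r}$ occurs in each annulus about $x_i$. The variables $a_{x_i}$ with $d_i\ge2$ are independent of each other and of the annuli. By Lemma~\ref{L:arms},
\[
\EE\prod_iI_{x_i}\le C_k\prod_i(1+d_i)^{-\alpha},\qquad
\EE\prod_ia_{x_i}I_{x_i}\le C_k\prod_i\bigl[h_r(1+d_i)^{-\alpha}+\mathbf 1_{d_i\le1}\bigr].
\]
Summing over $x_k,x_{k-1},\dots,x_1$ in turn, we obtain
\[
\EE\Bigl(\sum_xI_x\Bigr)^k\le C_k\,r^{(7/4+\gamma/2)k},\qquad\EE\Bigl(\sum_xa_xI_x\Bigr)^k\le C_k\,r^{(1+\gamma/2)k}.
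\]
Since $r^{\gamma/2}\le\Lambda^{1/2}$, Markov's inequality shows that (c) fails in a given box with probability at most $C_k\Lambda^{-k/2}$. As $k$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
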